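# Non-Asymptotic Lower Bounds for the RρR Algorithm for Maximum-Likelihood Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

The RρR algorithm is a matrix counterpart of the multiplicative gradient algorithm, whose optimality gap is at most $\ln(n)/t$ on every instance. We show that, in exact arithmetic and for every choice of dilution parameters, RρR can need $\epsilon^{-\Omega(n)}$ iterations to reach a polynomially small gap $\epsilon$ in dimension $n$. This happens from the maximally mixed state, with well-conditioned measurement operators and noiseless data. If ill-conditioned data are allowed, then in a certain fixed dimension there is no data-independent rate at all.

## 1 Introduction

We study the concave maximization problem

$$(Q):\quad f^*:=\max_{\rho\in\mathcal S_n}\Big\{f(\rho):=\sum_{j=1}^m p_j\ln\operatorname{tr}(A_j\rho)\Big\}.$$

Here $\mathcal S_n$ is the set of $n\times n$ Hermitian positive semidefinite matrices of unit trace, the matrices $A_j\succeq0$ are nonzero, and $p$ is a positive probability vector. We write $\delta(\rho):=f^*-f(\rho)$.

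The main source of $(Q)$ is quantum state tomography. Copies of an unknown state $\rho$ are measured, outcome $j$ occurs with probability proportional to $\operatorname{tr}(A_j\rho)$, and $p_j$ is its observed frequency. Solving $(Q)$ gives the maximum-likelihood estimate.

For diagonal matrices, $(Q)$ is the log-optimal investment problem, which is solved by Cover's multiplicative gradient (MG) algorithm $x_i^{t+1}=x_i^t\nabla_if(x^t)$ [1]. Zhao [2] showed that $\delta(x^t)\le\ln(n)/(t+1)$ from the uniform vector, whatever the data (see also [3, 4]).

The matrix version used in practice multiplies the iterate on both sides. With $R(\rho):=\nabla f(\rho)=\sum_jp_jA_j/\operatorname{tr}(A_j\rho)$, it reads

$$\rho^{t+1}=\frac{M_t\rho^tM_t}{\operatorname{tr}(M_t\rho^tM_t)},\qquad M_t=I+\alpha_t\big(R(\rho^t)-I\big)\ \text{ or }\ M_t=R(\rho^t)^{\alpha_t},\qquad\alpha_t\in(0,1].\tag{1}$$

We call any sequence satisfying (1) an *RρR sequence*, however its parameters are chosen. The case $\alpha_t=1$ is the RρR algorithm [5, 6]. The first form with $\alpha_t<1$ is the diluted algorithm [7], with or without line search. The choice $M_t=R(\rho^t)^{1/2}$ preserves the trace and is exactly the MG algorithm on diagonal matrices.

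The undiluted algorithm can cycle, and dilution was introduced to prevent this [7]. Asymptotic convergence with a line search is studied in [8]. The lack of a non-asymptotic guarantee is noted in [9, 10], and Chu and Li [4] ask whether any matrix product extends their theory of the MG algorithm to $(Q)$. A different iteration, based on matrix logarithms and exponentials, has an ergodic $\ln(n)/t$ rate [11, 12], so $(Q)$ itself is not hard.

In this work we show that no method of the form (1) has a polynomial guarantee. Both of our results hold for all RρR sequences started at $I/n$.

- For $n\ge4$ and every sufficiently large integer $L\ge n$, there is an instance with $m\le3n$, $\frac12I\preceq A_j\preceq\frac32I$ and $O(\ln L)$-bit entries on which $\delta(\rho^t)\ge L^{-900}$ for all $t\le L^n$ (Theorem 1). Its data are the exact outcome probabilities of a full-rank state.
- There are a fixed dimension $n$ and a constant $c>0$ such that, for every $T$, some instance has $\delta(\rho^t)\ge c$ for all $t\le T$ (Theorem 2). With a continuum of outcomes, a single instance works for all $t$.

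To our knowledge these are the first such lower bounds for the diluted algorithm. They assume exact arithmetic, and do not cover variants with momentum, added noise or $\alpha_t>1$. We have not optimized the exponents.

The closest earlier result is that of Du et al. [13]. They built a nonconvex function on which gradient descent passes a chain of saddle points with geometrically growing escape times. We borrow this pattern, but must produce it from a concave likelihood, and [2] shows that the MG algorithm allows no such slowdown on diagonal data. Our construction also draws on the tridiagonal quadratic of Nesterov [14], on the use of determinants in $2\times2$ matrix completion by Razin and Cohen [15], and on the rank-by-rank picture of factorized gradient flow in [16].

## 2 Analysis for Well-Conditioned Data

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We first write one iteration as an exact flow.

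**Lemma 1.** Suppose $H:=R(\rho^t)-I$ satisfies $\|H\|\le1/2$. Then $M_t=\exp(\alpha_t\tilde H)$, where $\tilde H$ is a function of $H$ and $\|\tilde H-H\|\le\|H\|^2$. If $H$ is block diagonal, then in each $2\times2$ block the off-diagonal entry of $\tilde H$ is that of $H$ times a number within $2\|H\|$ of one.

**Proof.** We have $\tilde H=\varphi(H)$ with $\varphi(x)=\alpha_t^{-1}\ln(1+\alpha_tx)$ or $\varphi(x)=\ln(1+x)$. In both cases $\varphi(0)=0$, and $|\varphi'(x)-1|\le2|x|$ for $|x|\le1/2$. The number in the last claim is a divided difference of $\varphi$. □

Up to normalization, an iteration therefore follows $\dot\rho=\tilde H\rho+\rho\tilde H$. For real matrices

$$X=\begin{pmatrix}a&h\\h&b\end{pmatrix}\succ0,\qquad G=\begin{pmatrix}g&r\\r&q\end{pmatrix},\qquad d:=\det X,$$

the equation $\dot X=GX+XG$ gives

$$\dot a=2(ga+rh),\quad\dot b=2(qb+rh),\quad\dot h=(g+q)h+r(a+b),\quad\dot d=2(g+q)d.\tag{2}$$

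We use these letters, with subscripts and hats as needed, for all $2\times2$ blocks. Our paths are piecewise smooth, and bounds on derivatives apply to both one-sided derivatives.

**The instance.** Let $n\ge4$ and $K:=\lfloor n/2\rfloor-1$. Let $L\ge\max\{n,L_0\}$ be an integer, where $L_0$ is an absolute constant large enough for the inequalities below. Put

$$S:=L^{190},\qquad\eta:=L^{-410},\qquad\varepsilon:=L^{-121}.$$

Split the coordinates into a reference block of size one or two, a scalar block, and $K$ blocks of size two. Given $\rho\succ0$, let $\sigma$ be the trace of its reference block, and let $\rho_0,\rho_1,\dots,\rho_K$ be its other diagonal blocks. Define

$$a_0:=\rho_0/\sigma,\qquad X_k:=S\operatorname{Re}(\rho_k)/\sigma,\qquad X:=\operatorname{diag}(X_1,\dots,X_K).$$

The *residuals* are $\ell_0:=a_0-L^{25}$ and, for $k\in[K]$,

$$u_k:=L^{-18}(a_k-a_{k-1})+(K+1-k)L^4,\qquad v_k:=b_k-y_k,\qquad w_k:=L^4(h_k-1),$$

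where $y_k:=8L^{-22}a_{k-1}-L^{-5}$. Let $\ell=(\ell_1,\dots,\ell_{3K})$ list the $u_k,v_k,w_k$.

Each residual has the form $\ell_j=\beta_j+\gamma_ja_0+\operatorname{tr}(B_jX)$, with $B_j$ real symmetric and block diagonal. Thus $O_j:=\operatorname{diag}(\beta_jI,\gamma_j,SB_j)$ satisfies $\operatorname{tr}(O_j\rho)=\sigma\ell_j$ and $\|O_j\|\le L^{194}$. The instance consists of the $m=6K+2$ matrices

$$I+\eta O_j,\quad I-\eta O_j\qquad(0\le j\le3K),\tag{3}$$

with any weights $p$ within $\ell_1$-distance $L^{-900}$ of the uniform vector.

The matrices (3) lie between $\frac12I$ and $\frac32I$ and sum to $mI$. Setting all residuals to zero gives $a_k\ge L^{25}-L^{24}$, $b_k\ge7L^3$ and $h_k=1$. This defines a block diagonal state $\rho^*\succ0$ whose outcome probabilities are exactly uniform.

Call $\rho^0\succ0$ *balanced* if all its diagonal blocks have eigenvalues in $[\frac1{2n},\frac2n]$. In particular, $I/n$ is balanced. Fix an RρR sequence with a balanced start, so that initially $a_0\le4$ and $\frac S8I\preceq X_k\preceq4SI$. Only the first $L^n$ iterations matter, so we take $\alpha_t=1$ afterwards.

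Let $E:=\frac12\|\ell\|^2$, $N:=\max\{\|\ell\|,L^7\}$ and $\hat G_k:=-\nabla_{X_k}E$. With the conventions $a_{K+1}:=a_K$ and $u_{K+1}=v_{K+1}:=0$,

$$\begin{aligned}\hat g_k&=L^{-18}(u_{k+1}-u_k)+8L^{-22}v_{k+1}\\&=L^{-36}(a_{k-1}-2a_k+a_{k+1})-L^{-14}+8L^{-22}v_{k+1},\\\hat q_k&=y_k-b_k,\qquad\hat r_k=\tfrac12L^8(1-h_k).\end{aligned}\tag{4}$$

Let $\Omega$ be the region where $a_0\le2L^{25}$ and $N\le L^{195}$. There $a_k\le a_0+L^{18}\sqrt K\,N$ and $b_k\le2N$. Since $1/\sigma=1+a_0+\operatorname{tr}(X)/S$, we get

$$\operatorname{tr}X\le L^{20}N\quad\text{and}\quad\sigma\ge L^{-26}\qquad\text{in }\Omega.\tag{5}$$

The next lemma says that the blocks follow a perturbed gradient flow while $a_0$ moves very slowly. Its proof is a Taylor expansion, given in Appendix A.

**Lemma 2.** The iterates can be joined by a path, indexed by time $s$, on which iteration $t$ lasts between $\alpha_tL^{-658}$ and $1$. For as long as the path remains in $\Omega$:

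1. $\dot X_k=G_kX_k+X_kG_k$, where $G_k$ is real symmetric and $\|G_k-\hat G_k\|\le\varepsilon N$;
2. $|\dot a_0|\le\varepsilon N$;
3. $\dot a_0<0$ whenever $a_0\ge\frac32L^{25}$ and $N\le6L^7$.

The mechanism is as follows. Every $a_k$ must eventually grow to about $L^{25}$. While $a_{k-1}$ is small, $\ln d_k$ falls at rate at least $L^{-5}$. Once $a_{k-1}$ is large, the residuals hold $b_k$ and $h_k$ in place, so $a_k=(h_k^2+d_k)/b_k$ cannot grow until $d_k$ has recovered. The recovery rate is only $O(L^{-11})$, so each block waits much longer than its predecessor.

We begin with the initial transient. Define $D:=\sum_k\operatorname{tr}(\hat G_kX_k\hat G_k)$.

**Lemma 3.** The path remains in $\Omega$ for all $s\ge0$, and $a_0\le5$ for $s\le L^{110}$. There is a time $s_0\le2L^{13}$ with $|\ln d_k(s_0)|\le5L^{21}$ for all $k$, after which

$$N\le6L^7,\quad\operatorname{tr}X\le L^{28},\quad\|G_k-\hat G_k\|\le L^{-113},\quad|g_k+q_k|\le12L^7.\tag{6}$$

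Moreover, for $s'\ge s\ge s_0$,

$$\int_s^{s'}D\le18L^{14}+L^{-99}(s'-s).\tag{7}$$

**Proof.** We argue up to the first exit from $\Omega$, noting that $N(0)<L^{195}$. By Lemma 2, the Cauchy–Schwarz inequality, (5) and $|\partial E/\partial a_0|\le N$,

$$\dot E\le-2D+2\varepsilon N\sqrt{D\operatorname{tr}X}+\varepsilon N^2\le-D+\varepsilon N^3.\tag{8}$$

Let $\bar\ell$ be the value of $\ell$ at $X=0$ and the current $a_0$. Then $\|\bar\ell\|\le3L^7$ and $\sum_k\operatorname{tr}(\hat G_kX_k)=-\langle\ell,\ell-\bar\ell\rangle$. If $N\ge6L^7$, Cauchy–Schwarz gives $D\operatorname{tr}X\ge N^4/4$. By (5) and (8), it follows that

$$\dot N\le-N^2/(8L^{20})\qquad\text{whenever }N\ge6L^7.$$

Let $s_0$ be the first time at which $N\le6L^7$. This bound then persists. Integrating the derivatives of $1/N$ and $\ln N$ gives

$$s_0\le2L^{13},\qquad\int_0^{s_0}N\le8L^{20}\ln N(0)\le L^{21}.$$

Hence $a_0(s)\le4+\varepsilon(L^{21}+6L^7s)$, which is at most $5$ for $s\le L^{110}$. Afterwards, part 3 of Lemma 2 keeps $a_0\le\frac32L^{25}$. So the path never exits $\Omega$.

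By (4), $|g_k+q_k|\le2N$, and (2) gives the bound on $\ln d_k(s_0)$. The bounds (6) are now immediate, and (7) follows by integrating (8). □

Call a time $s\ge L^{14}$ *calm* if $D\le L^{-80}$. At a calm time,

$$|\hat g_ka_k-\hat q_kb_k|\le L^{-26}\quad\text{and}\quad d_k\hat g_k^2\le L^{-52}\qquad(k\in[K]).\tag{9}$$

Indeed, the first quantity is $|\operatorname{tr}(\operatorname{diag}(1,-1)\hat G_kX_k)|\le\sqrt{D\operatorname{tr}X}$. The second is at most $D\operatorname{tr}X$ because $X_k\succeq(d_k/\operatorname{tr}X)I$. We also record that, by (4) and (6),

$$\hat g_k\le L^{-36}(a_{k-1}-2a_k+a_{k+1})-\tfrac34L^{-14}\qquad(s\ge s_0).\tag{10}$$

**Lemma 4.** We have $\frac12\le h_k\le2$ for all $k\in[K]$ and $s\ge L^{14}$. Moreover, at some time $s_1\in[L^{14},L^{96}]$, we have $a_k<L^5$ and $d_k<1$ for all $k\in[K]$.

**Proof.** Fix a block and let $s\ge s_0$. We use (2), (4), (6) and $a+b\ge2|h|$. If $h\ge2$, then $r\le-L^8/3$ and $\dot h\le-h$. So $h\le2$ from time $s_0+28\ln L$ on. If $h\le\frac12$, then $r\ge L^8/5$. In particular $\dot h>0$ at $h=\frac12$, so the bound $h\ge\frac12$ persists once it holds.

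To see that it is reached, put $\omega:=\operatorname{arsinh}(h/\sqrt d)$. While $h\le\frac12$,

$$\dot\omega=\frac{r(a+b)}{\sqrt{ab}}\ge\tfrac25L^8,\qquad\text{whereas}\qquad|\omega|\le\ln\frac{a+b}{\sqrt d}\le3L^{21}+12L^7(s-s_0).$$

This can last for at most $20L^{13}$ time units, which proves the first claim.

By (7), there is a calm time $s_1\in[L^{14},L^{96}]$. Suppose that at this time the largest $a_k$ is at least $L^5$. Since $a_0\le5$, (10) gives $\hat g_k\le-\frac34L^{-14}$ for this $k$, and (9) gives $d_k<1$. Thus $b_k=(h_k^2+d_k)/a_k\le5L^{-5}$ and $\hat q_k\ge-6L^{-5}$. It follows that

$$\hat g_ka_k-\hat q_kb_k\le-\tfrac34L^{-9}+30L^{-10},$$

contradicting (9). Hence every $a_k<L^5$. Then (10) gives $\hat g_k\le-\frac12L^{-14}$ for every $k$, and (9) gives $d_k<1$. □

For $k\in[K]$, let $\tau_k\in(s_1,\infty]$ be the first time after $s_1$ at which $d_j=1$ for some $j\ge k$. These times are non-decreasing in $k$.

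**Lemma 5.** Let $j\ge k$. Throughout $[s_1,\tau_k]$:

1. $a_j\le2L^5$;
2. $g_j+q_j\le44L^{-11}+L^{88}D$;
3. $g_j+q_j\le-\frac12L^{-5}$ whenever $a_{j-1}\le2L^5$.

**Proof.** On this interval, $\frac14\le a_jb_j\le5$ for all $j\ge k$. We claim that $a_j-b_j<L^5$ for all $j\ge k$. This holds at $s_1$. Up to and including the first time it fails, we have $a_j\le2L^5$ and $b_j\ge L^{-5}/8$ for all $j\ge k$.

The bound $|u_j|\le6L^7$ then gives $a_{j-1}\le7L^{25}$, and (10) gives $\hat g_j\le L^{-36}a_{j-1}-\frac12L^{-14}$. According as $a_{j-1}\le L^{22}/4$ or not, we obtain

$$\text{(I)}\ \ \hat g_j\le-\tfrac14L^{-14},\qquad\text{or}\qquad\text{(II)}\ \ \hat g_j\le7L^{-11}\ \text{ and }\ y_j\ge\tfrac32.$$

Suppose the claim first fails with $a_j-b_j=L^5$. Then $b_j\le5L^{-5}$, and

$$\hat g_ja_j-\hat q_jb_j\le\begin{cases}-\frac14L^{-9}+30L^{-10}&\text{in case (I)},\\14L^{-6}-\frac18L^{-5}&\text{in case (II)}.\end{cases}$$

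Both bounds are below $-L^{-10}$. By (2) and (6), $\frac{d}{ds}(a_j-b_j)=2(g_ja_j-q_jb_j)<0$, a contradiction. This proves part 1, and shows that (I) or (II) holds throughout the interval.

At a time that is not calm, part 2 holds because $12L^7\le L^{88}D$. At a calm time we use (9). In case (I), $\hat q_jb_j\le L^{-26}$, so $\hat q_j\le8L^{-21}$. In case (II),

$$\hat q_jb_j\le7L^{-11}a_j+L^{-26}\le15L^{-6}.$$

If $b_j\le1$, the left side would be at least $b_j/2\ge L^{-5}/16$, which is impossible. So $b_j>1$ and $a_j\le5$, and the first inequality gives $\hat q_j\le36L^{-11}$. In both cases part 2 follows from (6).

Finally, if $a_{j-1}\le2L^5$, then (I) holds and $\hat q_j\le y_j\le16L^{-17}-L^{-5}$. This gives part 3. □

We can now compare consecutive waiting times and obtain the exponential lower bound.

**Theorem 1.** Let $n\ge4$ and let $L\ge\max\{n,L_0\}$ be an integer. On the instance (3), every RρR sequence with a balanced start, in particular with $\rho^0=I/n$, satisfies

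$$\delta(\rho^t)\ge L^{-900}\qquad\text{for all }t\le L^n.$$

**Proof.** Put $\tau_0:=s_1+L^{109}$, so that $a_0\le5$ up to time $\tau_0$. By parts 1 and 3 of Lemma 5, all the determinants decrease on $[s_1,\min\{\tau_0,\tau_1\}]$. Hence $\tau_1>\tau_0$.

Let $T_k:=\tau_k-s_1$. If $k\ge1$ and $\tau_k<\infty$, choose $j\ge k$ with $d_j(\tau_k)=1$. On $[s_1,\tau_{k-1}]$ we have $a_{j-1}\le2L^5$, so part 3 applies. On $[\tau_{k-1},\tau_k]$ we use part 2 and (7). By (2),

$$0<\frac12\ln\frac{d_j(\tau_k)}{d_j(s_1)}\le-\tfrac12L^{-5}T_{k-1}+45L^{-11}T_k+L^{103}.$$

As $T_{k-1}\ge L^{109}$, this gives $T_k\ge L^6T_{k-1}/180\ge L^5T_{k-1}$. Therefore $\tau_K\ge L^{5K}\ge L^n$.

Up to time $\tau_K$, some residual has absolute value at least one. Before $s_1$, this is true of $\ell_0$. After $s_1$, we would otherwise have

$$a_K\ge L^{25}-1-KL^{18}-K^2L^{22}>2L^5,$$

contrary to Lemma 5. Each iteration lasts at most one time unit. So for $t\le L^n$ and uniform weights, (5) gives

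$$f(\rho^*)-f(\rho^t)=-\frac1m\sum_{j=0}^{3K}\ln(1-\eta^2\sigma^2\ell_j^2)\ge\frac{\eta^2\sigma^2}m\ge L^{-875}.$$

The permitted change of weights alters the left side by at most $2L^{-900}$. □

Taking $L=n$ large gives a gap of $n^{-900}$ after $n^n$ iterations. This rules out every bound $\operatorname{poly}(n)\,t^{-\gamma}$ with $\gamma>0$. The tolerance in $p$ covers, with high probability, the frequencies of a sufficiently large polynomial number of measurements of $\rho^*$. A normalized Wishart start $WW^*/\operatorname{tr}(WW^*)$, with $W$ a square standard Gaussian matrix, is balanced with probability tending to one as $n\to\infty$.

**Remark 1** (Informationally complete data). Take uniform weights and $\rho^0=I/n$. Let $\mathcal B$ be the space of real symmetric block diagonal matrices that are scalar on the reference block. Add the pairs $I\pm\eta O$, where $O$ runs over an orthonormal basis of the complement of $\mathcal B$ in the Hermitian matrices.

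The iterates stay in $\mathcal B$, where the new pairs contribute nothing to $f$ or to $R-I$. They only increase $m$, and our proof allows $m\le2n^2$. The enlarged family spans all Hermitian matrices, because an element of $\mathcal B$ orthogonal to every $O_j$ is a multiple of $\rho^*$. Thus Theorem 1 holds with a unique, full-rank maximizer.

**Remark 2** (Rank-one measurements). Each block of a matrix $A$ in (3) has size at most two. The $b$-th block is therefore the partial trace of $x_bx_b^*$ for some $x_b$ in the corresponding subspace of $\mathbb C^n\otimes\mathbb C^2$. Replace $A$ by the equally weighted matrices $xx^*$ with $x=(I\otimes\Sigma)\sum_b\omega^bx_b$, where $\omega^{K+2}=1$ and $\Sigma$ is the identity or a Pauli matrix.

Their average is $A\otimes I/2$. For block diagonal $\rho$, each has inner product $\operatorname{tr}(A\rho)/2$ with $\rho\otimes I/2$. From the maximally mixed state the new iterates are thus $\rho^t\otimes I/2$, and the same lower bound holds for rank-one matrices in dimension $2n$.

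**Remark 3** (Factorized least squares). Regard $\Phi:=\frac12\sum_{j=0}^{3K}\ell_j^2$ as a convex quadratic function of a matrix of order $2K+1$ with diagonal blocks $Sa_0,X_1,\dots,X_K$. Consider gradient descent on its full-width Burer–Monteiro factorization [17],

$$U^{t+1}=U^t-\theta_t\nabla\Phi\big(U^t(U^t)^\top\big)U^t,\qquad U^0=\sqrt S\,I,\qquad0<\theta_t\le L^{-630}.$$

Parts 1–3 of Lemma 2 hold for this method as well (see Appendix A). Hence $\Phi\ge\frac12$ during the first $L^n$ iterations, although $\Phi$ vanishes at a positive definite matrix.

## 3 Analysis in Fixed Dimension

We now allow arbitrary data, including distributions $P$ of matrices $A\succeq0$. For these, $f(\rho)=\mathbb E_P\ln\operatorname{tr}(A\rho)$ and $R(\rho)=\mathbb E_P[A/\operatorname{tr}(A\rho)]$. From Section 2 we keep only Lemma 1 and (2).

The starting point is that a product of positive definite matrices can have non-real eigenvalues (cf. [18]). As a result, a positive semidefinite addition to the gradient can suppress a direction that ought to grow.

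**Lemma 6.** There are a real diagonal $2\times2$ matrix $C$ with $C_{11}>0$ and $\|C\|\le1$, a continuous periodic real matrix function $B(s)\succeq0$, and constants $T_*,\theta_*>0$ with the following property. Suppose that on an interval of length $T_*$, a real symmetric $G(s)$ satisfies $\|G(s)-C-B(s+\phi)\|\le\theta_*$ for some constant $\phi$. Then every solution $V\succeq0$ of $\dot V=GV+VG$ loses at least three quarters of its trace over that interval.

**Proof.** Let $J:=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\Pi:=\operatorname{diag}(0,1)$ and $e^\beta:=\coth^2(1)$. Apply the generators $J,\beta\Pi,-J,-\beta'\Pi$ cyclically, for one time unit each. The $(1,1)$ entry of $e^{-J}e^{\beta\Pi}e^J$ is $\cosh^2(1)-e^\beta\sinh^2(1)=0$. So the propagator over one period tends to a nilpotent matrix as $\beta'\to\infty$. Fix $\beta'$ for which its spectral radius is below one.

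All four generators have zero $(1,1)$ entry. After a slight smoothing in time and the addition of $\operatorname{diag}(2c_1,0)$ with small $c_1>0$, the spectral radius is still below one. Call the resulting generator $G^\circ(s)$. For large $c_2$ we have $G^\circ(s)\succeq C:=\operatorname{diag}(c_1,-c_2)$ for all $s$. By slowing time we may assume $\|C\|\le1$. Put $B:=G^\circ-C$.

For some $T_*$, the propagator of $G^\circ$ over every interval of length $T_*$ has norm at most $\frac14$. By Gronwall's inequality, that of $G$ has norm at most $\frac12$ if $\theta_*$ is small. □

It remains to make the algorithm generate this periodic signal by itself.

**Theorem 2.** There are a dimension $n$ and a constant $c>0$ such that the following hold for all RρR sequences started at $I/n$.

1. For some distribution $P$, we have $\delta(\rho^t)\ge2c$ for all $t\ge0$.
2. For every $T$, some finite instance of $(Q)$ has $\delta(\rho^t)\ge c$ for all $t\le T$.

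**Proof.** We first work in dimension five, with real states $\rho=\operatorname{diag}(X,aw,aV)$. Here $X$ and $V$ are $2\times2$, and $a,b,h,d$ refer to $X$. Put $z:=h/a$ and $\nu:=d/a^2$. We start from $z=0$, $\nu=1$, $w=w_0$ and $V=v_0I$. The coordinate $z$ will serve as a clock.

*The distribution.* Fix $\gamma\in(0,\frac1{10}]$ with $e^{21\gamma T_*}\le4$. Let

$$A_0:=\operatorname{diag}(1,0,1-\gamma,I+C),\qquad O:=\operatorname{diag}(J/2,-1,0).$$

For $0<|\zeta|\le1$, put $B_\zeta:=B(-\ln|\zeta|/(2\gamma))$ and

$$A_\zeta:=\operatorname{diag}\left(\begin{pmatrix}\zeta^2+\epsilon^2\zeta^4&-\zeta\\-\zeta&1\end{pmatrix},\ 0,\ \frac{\epsilon B_\zeta}{\pi\kappa\zeta^2}\right).$$

Then $\operatorname{tr}(O\rho)=a(z-w)$ and

$$Q_\zeta:=\operatorname{tr}(A_\zeta\rho)=a\Big[(z-\zeta)^2+\epsilon^2\zeta^4+\nu+\frac{\epsilon\operatorname{tr}(B_\zeta V)}{\pi\kappa\zeta^2}\Big].$$

The distribution $P$ gives mass $\mu$ to each of $A_0$, $I+O$ and $I-O$, density $\mu\kappa\zeta^4$ to $A_\zeta$, and the remaining mass to $I$.

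We choose the positive constants $\epsilon,\kappa,\mu,w_0,v_0$ small, in this order, with $w_0$ and $v_0$ rational. We write $o(1)$ for quantities that the first four choices make uniformly as small as we wish. All estimates are made in the region

$$\mathcal U:=\{|z|\le2w,\ \ w\le2w_0,\ \ \nu\le2,\ \ \operatorname{tr}V\le w^7\}.$$

In $\mathcal U$, both $1/a$ and $\lambda:=1/\operatorname{tr}(A_0\rho)$ equal $1+\nu+o(1)$.

*The contribution of the $A_\zeta$ to $R/\mu$.* Since $Q_\zeta\ge a\epsilon^2\zeta^4$, their contribution to the $X$ block is $O(\kappa/\epsilon^2)$. Pairing $\zeta$ with $-\zeta$ and using $Q_\zeta Q_{-\zeta}\ge a^2\epsilon^2\zeta^6$, we see that its off-diagonal entry is

$$-\int_0^1\frac{4\kappa h\zeta^6}{Q_\zeta Q_{-\zeta}}\,d\zeta=o(1)\,w.$$

Their contribution to the $V$ block is

$$\hat B:=\frac1\pi\int_{-1}^1\frac{\epsilon\zeta^2B_\zeta}{Q_\zeta}\,d\zeta.$$

Where $|\zeta-z|\ge|z|/2$, we have $|\zeta|\le3|\zeta-z|$, so this part of the integral is $O(\epsilon)$. On the remaining part, substituting $\zeta=z+\epsilon z^2x$ gives

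$$\frac1{\pi a}\int_{|x|<1/(2\epsilon|z|)}\frac{(\zeta/z)^2B_\zeta}{x^2+(\zeta/z)^4+e_\zeta}\,dx,\qquad e_\zeta:=\frac{\nu+\epsilon\operatorname{tr}(B_\zeta V)/(\pi\kappa\zeta^2)}{\epsilon^2z^4}.$$

The integrand is $O(1/(1+x^2))$, so $\hat B=O(1)$ throughout $\mathcal U$. If also $\nu\le w^5$ and $z\ge w/4$, then $e_\zeta=o(1)$ and $a=1+o(1)$. Dominated convergence and the uniform continuity of $B$ then give

$$\hat B=B_z+o(1).\tag{11}$$

*The dynamics.* In $\mathcal U$ we have $\|R-I\|=O(\mu)$. Interpolate by Lemma 1, letting iteration $t$ last $\alpha_t\mu$ time units. The generator on the $X$ block has

$$q-g=-\lambda+o(1),\qquad r=a(w-z)+o(1)\,w,$$

where the second formula uses the last claim of Lemma 1. By (2),

$$\dot z=(q-g)z+r(1-z^2+\nu),\qquad\dot\nu=2(q-g-2rz)\nu.$$

Dividing the other two blocks by $a$ subtracts $g+rz$ from their generators. Consequently,

$$\dot\nu=-2(\lambda+o(1))\nu,\qquad\dot w=-2(\gamma\lambda+o(1))w,$$

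$$\frac{d}{ds}\frac zw=1-(1+\lambda-2\gamma\lambda)\frac zw+o(1),$$

and $\dot V=GV+VG$ with $G=\lambda C+\hat B+o(1)$. Here $\hat B$ is evaluated at the most recent iterate. For the other coefficients this distinction is absorbed in $o(1)$, because during one iteration $a,w,\nu$ change by factors $1+O(\mu)$ and $z$ changes by $O(\mu w)$.

Thus $\nu$ and $w$ decrease, $0\le z/w\le1$, and $\ln(\nu/w^5)$ decreases at rate at least $\frac12$. The path can leave $\mathcal U$ only through $\operatorname{tr}V=w^7$. There is also a time $s_*$, independent of $v_0$ and of the $\alpha_t$, such that from time $s_*-1$ on,

$$\nu\le w^5,\qquad\lambda=1+o(1),\qquad z/w=1/(2-2\gamma)+o(1).$$

The derivative of $\ln(\operatorname{tr}V/w^7)$ is bounded in $\mathcal U$ by a constant $\Gamma$ independent of $v_0$. Choose $v_0$ so that $2v_0/w_0^7<e^{-\Gamma(s_*+T_*)}$.

On any interval of length $T_*$ after $s_*$, we have $-\ln z(s)/(2\gamma)=s+\phi+o(1)$ for a constant $\phi$. By (11), Lemma 6 applies. Over the interval, $\operatorname{tr}V$ is divided by at least $4$, while $w^7$ is divided by at most $e^{21\gamma T_*}\le4$. By induction, $\operatorname{tr}V/w^7<e^{-\Gamma T_*}$ at all times $s_*+iT_*$, and the ratio stays below one in between. So the path never leaves $\mathcal U$.

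*The gap.* In $\mathcal U$ we have $\operatorname{tr}(A_0\rho)\le1+o(1)$. The pair $I\pm O$ contributes a nonpositive amount to $f$, and

$$\int_{-1}^1\kappa\zeta^4\ln Q_\zeta\,d\zeta\le\int_{-1}^1\kappa\zeta^4Q_\zeta\,d\zeta=o(1).$$

Hence $f(\rho^t)\le\mu\,o(1)$.

Since $C_{11}>0$, there is a block diagonal state $\bar\rho\succ0$, independent of the small constants, with $\operatorname{tr}(O\bar\rho)=0$ and $\operatorname{tr}(A_0\bar\rho)>1$. The bound $Q_\zeta\ge a\epsilon^2\zeta^4$ at $\bar\rho$ gives $f(\bar\rho)\ge\mu(\ln\operatorname{tr}(A_0\bar\rho)-o(1))$. Thus $f(\bar\rho)-f(\rho^t)\ge2c$ for some $c>0$ and all $t$.

To obtain a maximally mixed start, repeat the three blocks of every data matrix with multiplicities in the ratio $1:w_0:v_0$. Summing the copies of each block of an iterate recovers the five-dimensional sequence, with the same objective values. This proves part 1.

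For part 2, scale every data matrix to unit trace. This leaves $R$ unchanged and shifts $f$ by a finite constant. Approximate $P$ weakly by finitely supported distributions on the compact set $\mathcal S_n$. The corresponding $f$ and $R$ converge uniformly on compact sets of positive definite states.

Along all the sequences above, $\|R-I\|\le\frac12$, so their first $T$ iterates lie in one such compact set. The update (1) is uniformly continuous there, uniformly in $\alpha_t$. For a sufficiently fine approximation, every RρR sequence therefore stays close, for $t\le T$, to the sequence for $P$ with the same parameters. Hence $f(\bar\rho)-f(\rho^t)\ge c$ for all $t\le T$. □

## A Proof of Lemma 2

We use only $2\le m\le2L^2$. Consider an iterate in $\Omega$, and put $\xi_j:=\eta\operatorname{tr}(O_j\rho)=\eta\sigma\ell_j$. Then $|\xi_j|\le\|\eta O_j\|\le L^{-216}$. Adding the two members of each pair gives

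$$H=R-I=\frac2m\sum_{j=0}^{3K}\frac{\xi_j^2I-\xi_j\eta O_j}{1-\xi_j^2}+O(L^{-900}).$$

So $\|H\|=O(L^{-432})$. By Lemma 1, for some scalar $\lambda$,

$$\tilde H=\lambda I-\frac\theta S\sum_{j=0}^{3K}\ell_jO_j+O(L^{-864}),\qquad\theta:=\frac{2\eta^2\sigma S}m\in[L^{-658},L^{-630}].$$

The matrix $\tilde H$ is real, block diagonal and scalar on the reference block. Hence $a_0$ and the $X_k$ evolve independently of the remaining entries of $\rho$.

Let the iteration last $\alpha_t\theta$ time units, with generator $\tilde H/\theta$. Division by $\sigma$ subtracts the reference entry from this generator, so

$$\begin{aligned}G_k&=\hat G_k+\frac1S\sum_{j=0}^{3K}\beta_j\ell_j\,I+O(L^{-206}),\\\frac{\dot a_0}{2a_0}&=\frac1S\sum_{j=0}^{3K}(\beta_j-\gamma_j)\ell_j+O(L^{-206}).\end{aligned}\tag{12}$$

The right sides are evaluated at the start of the iteration. In $\Omega$, the generators have norm $O(L^{199})$ and the variables are at most $L^{215}$. During the iteration, the variables therefore change by $O(L^{-216})$, and the right sides by $O(L^{-208})$. So (12) holds at the current point throughout the iteration.

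We have $\beta_0=-L^{25}$, $\gamma_0=1$ and $|\ell_0|\le L^{25}$. The vectors $(\beta_j)_{j\ge1}$ and $(\gamma_j)_{j\ge1}$ have norms at most $L^6$ and $1$. Both sums in (12) thus equal

$$-L^{25}\ell_0+O(L^{25}+L^6N)=O(L^{43}N).$$

This gives $\|G_k-\hat G_k\|=O(L^{-147}N)$ and $|\dot a_0|=O(L^{-122}N)$, proving parts 1 and 2. Under the hypotheses of part 3, the second sum is at most $-L^{50}/3$, so $\dot a_0<0$.

For the method in Remark 3, let step $t$ last $\theta_t$ time units. Its generator is $\theta_t^{-1}\ln(I-\theta_t\nabla\Phi)=-\nabla\Phi+O(L^{-232})$. The same estimates give (12) with all $\beta_j$ replaced by zero, and parts 1 and 2 follow. Under the hypotheses of part 3, the second sum is at most $-L^{25}/3$, which again gives $\dot a_0<0$. □
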